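# The Minimax Rate for Identifying the Nonlinearity of a Wiener System with Slowly Drifting Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—The order of the minimax mean square error is found for pointwise estimation of a fixed, locally Lipschitz characteristic of a Wiener system whose impulse response drifts. The input is i.i.d. and bounded, with a bounded density that is bounded away from zero near the origin and the estimation point. The leading filter coefficient equals one. The noise is white Gaussian, and may be correlated sub-Gaussian in the upper bounds. If the remaining $S$ coefficients vary on a time scale $\tau$ with Hölder smoothness $a>\max(1/2,1/S)$, the error from $N$ measurements is of order
$$\min\left\{N^{-2/(S+3)},\ \tau^{-2a/(3a+1)}+(\log N/N)^{2/3}\right\}.$$
Thus the censored sample mean, which ignores the dynamics, is rate optimal for $\tau\le N^{(3a+1)/(a(S+3))}$. For slower drift, a min–max of weighted censored means is optimal. For infinite impulse responses decaying as $\eta^j$, the error is found up to logarithmic factors when $\tau$ is fixed, and when $a>1/2$ and $\tau$ grows at least as a power of $N$. For every fixed finite $\tau$ it is $\exp(-\sqrt{8\log(1/\eta)\log N})$ up to such factors, even for increasing characteristics.

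**Index Terms**—Censored sample mean, minimax rate, nonparametric identification, time-varying system, Wiener system.

## I. INTRODUCTION

This paper concerns recovery of the static characteristic $\mu$ of a Wiener system when the linear block changes slowly during the experiment. A fixed nonlinear sensor attached to a drifting plant is the typical example.

Mzyk [1] estimated $\mu(x)$ by averaging the outputs at instants when the current input is close to $x$ and the preceding inputs are close to zero. This censored sample mean needs no estimate of the filter, no invertibility of $\mu$ and no Gaussian excitation. Related estimates appear in [2] and [3]. For a finite impulse response (FIR) of order $S$, its mean square error is $O(N^{-2/(S+3)})$. For an infinite impulse response (IIR), [1] states only consistency. That paper attributes the slow rate to lack of prior knowledge and raises the question of optimizing it.

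If the filter is exactly constant, univariate rates are available by estimating it together with the characteristic [4]. For single-index regression with two regressors and independent observations, the pointwise minimax error for Lipschitz links is $(\log N/N)^{2/3}$ [5]. Time-varying Wiener systems have been treated by parametric tracking algorithms [6]–[8]. We know of no earlier result on how much time invariance the fast nonparametric rates require.

We answer this question under the assumptions of Section II, for drift on a time scale $\tau$ with smoothness $a$.

1. For FIR filters and $a>\max(1/2,1/S)$, we find the minimax error up to constants, for all $\tau$. This gives the exact range of $\tau$ in which no method improves on the rate of [1].
2. For the remaining range we construct an optimal estimate. It uses neither the input density nor an estimate of the filter.
3. For exponentially stable IIR filters, we show that any fixed drift rate rules out polynomial convergence. Censoring is then optimal up to logarithmic factors, even if $\mu$ is known to be increasing.

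Two main ideas are borrowed. Combining pairwise linear estimates to handle a union of convex classes is due to Cai and Low [9], and the min–max rule to Juditsky and Nemirovski [10]. Hiding a signal along an unpredictable path comes from Arias-Castro *et al.* [11], who build on [12] and [13]. Here we construct the pairwise weights as flows in a graph of censored data. We also prove the lower bound for smooth trajectories and overlapping regressors.

## II. STATEMENT OF THE PROBLEM

The system is
$$y_k=\mu(x_k)+z_k,\qquad x_k=u_k+\sum_{j=1}^{S}\lambda_j(k)u_{k-j},\tag{1}$$
where $1\le S\le\infty$. The leading coefficient is one, as in [1]. We observe $y_1,\dots,y_N$ and the inputs up to time $N$, and estimate $\mu(x)$ at a given point $x$. The assumptions are as follows.

**A1)** The inputs are i.i.d., with $|u_k|\le1$. Their density is at most $\overline\vartheta$. It is at least $\underline\vartheta>0$ on $[-\rho,\rho]\cup[x-\rho,x+\rho]$.

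**A2)** $\lambda_j(k)=\eta^jg_j(k/\tau)$, where $0<\eta<1$ and $1\le\tau\le\infty$. The unknown deterministic functions $g_j$ lie in the Hölder ball of order $a>0$ and radius $\zeta$. That is, if $a'$ is the largest integer below $a$, their derivatives of orders $0,\dots,a'$ are bounded by $\zeta$, and the last one is $(a-a')$-Hölder with constant $\zeta$.

**A3)** $\mu$ is Borel, $|\mu(x)|\le L$, and $\mu$ is $L$-Lipschitz on $[x-\rho,x+\rho]$.

**A4)** The noise is independent of the input, and $E\exp(\sum w_kz_k)\le\exp(\sigma^2\sum w_k^2/2)$ for all real $w_1,\dots,w_N$.

The value $\tau=\infty$ gives a time-invariant system. For $a=1$, A2) is the usual slow-variation condition
$$|\lambda_j(k)|\le\zeta\eta^j,\qquad|\lambda_j(k+1)-\lambda_j(k)|\le\zeta\eta^j/\tau.$$
Assumption A4) covers stable linear filtering of centered Gaussian or bounded i.i.d. noise.

For a fixed input density and white $\mathcal N(0,\sigma^2)$ noise, $\sigma>0$, define
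$$R=\inf_{\widehat\mu}\ \sup_{\mu,\lambda}\ E[\widehat\mu-\mu(x)]^2.$$
The infimum is over all estimates and the supremum over A2) and A3).

Constants $c,C>0$ may change from line to line. They depend on $S$ and the parameters in A1)–A4), but never on $N$ or $\tau$. All statements are for $N$ exceeding such a constant. We write
$$\kappa=\log(1/\eta),\qquad J=\min\{S,\lceil\kappa^{-1}\log N\rceil\},\qquad v_k=(u_{k-1},\dots,u_{k-J}),$$
$$h_*=\tau^{-a/(3a+1)}+(\log N/N)^{1/3}.\tag{2}$$
Coefficients beyond the $J$th contribute at most $C/N$ to $x_k$.

## III. BACKGROUND OF THE APPROACH

The censoring in [1] keeps an instant only if *every* admissible filter places $x_k$ near $x$. Such instants are rare. It is enough, however, to deal with two candidate filters at a time.

For candidates $\theta,\theta'\in\mathbb R^J$ and a bandwidth $h$, put
$$X_k=u_k+\langle\theta,v_k\rangle-x,\qquad i_k=\lfloor X_k/h\rfloor,$$
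and define $X'_k,i'_k$ likewise from $\theta'$. Suppose that weights $w_k$ satisfy, for every integer $i$,
$$\sum_{k:\,i_k=i}w_k=\mathbf 1\{i=0\},\tag{3}$$
$$\sum_{k:\,i'_k=i}w_k=\mathbf 1\{i=0\}.\tag{4}$$
Then $\sum w_ky_k$ estimates $\mu(x)$ if *either* candidate is nearly correct.

Regard instant $k$ as an edge from a left vertex $i_k$ to a right vertex $i'_k$. Conditions (3) and (4) say that $w$ is a unit flow between the two vertices labeled zero. We show that $T$ measurements carry such a flow with $\sum w_k^2$ of order $1/(Th)$, up to a power of $J$. This is the variance of a univariate kernel estimate.

The following count explains (2). At resolution $h$, the logarithm of the number of filter trajectories is about $Nh^{-1/a}/\tau+\log N$. Guarding against all of them multiplies the variance $1/(Nh)$ by this quantity. Equating the product with the squared bias $h^2$ gives $h\asymp h_*$.

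## IV. IDENTIFICATION ALGORITHMS

### A. The Algorithms

The *censored sample mean* $\widehat\mu_N$ of [1] averages the outputs for which
$$\Delta_k=|u_k-x|+\sum_{j\le J}\eta^j|u_{k-j}|\le h.$$
It is zero if there are none.

The *min–max censored mean* $\widetilde\mu_N$ uses $h=h_*$ and has four steps.

**Step 1.** Form $n=\lfloor N/T\rfloor$ consecutive blocks of length $T=\lceil h^{-2}\log^5N\rceil$. Retain the instants with
$$|u_k-x|\le\rho/2,\qquad \zeta\sum_{j\le J}\eta^j|u_{k-j}|\le\rho/16.\tag{5}$$
Fix constants $j_0$ and $0<\rho_0\le\min\{\rho,\rho/(16\zeta)\}$ so that the second inequality holds whenever $|u_{k-j}|\le\rho_0$ for all $j\le\min(j_0,J)$.

**Step 2.** Let $\mathcal F=\{\theta\in h\mathbb Z^J:|\theta_j|\le\zeta\eta^j\}$. Choose a smallest set $\Theta\subset\mathcal F^n$ with the following property. For every admissible trajectory, some $(\theta^1,\dots,\theta^n)\in\Theta$ satisfies $|\lambda_j(k)-\theta^b_j|\le3h$ for all $j\le J$, all $b$, and all $k$ in block $b$.

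**Step 3.** For each block $b$ and each $\theta,\theta'\in\mathcal F$, choose weights on the retained instants to minimize $J^2\|w\|_1^2+Th\|w\|_2^2$. Impose (3), and impose (4) as well if $|\theta-\theta'|_\infty\ge4h/\rho_0$. Take $w=0$ if this is infeasible. Put $M_b(\theta,\theta')=\sum w_ky_k$.

**Step 4.** Compute
$$\min_{\boldsymbol\theta\in\Theta}\ \max_{\boldsymbol\theta'\in\Theta}\ \frac1n\sum_{b=1}^nM_b(\theta^b,\theta'^b),\tag{6}$$
and let $\widetilde\mu_N$ be its projection onto $[-L,L]$.

### B. Limit Properties

**Theorem 1.** Assume A1)–A4).

(i) If $S<\infty$ and $h=N^{-1/(S+3)}$, then for every $\tau$,
$$E[\widehat\mu_N-\mu(x)]^2\le CN^{-2/(S+3)}.$$

(ii) There is $C_0=C_0(a)$ such that, for $S\le\infty$ and $\tau\ge(\log N)^{C_0}$,
$$E[\widetilde\mu_N-\mu(x)]^2\le CJ^5h_*^2.$$

(See Appendices A and B.)

Part (i) is the rate of [1], which drift does not affect. Our main result says that one of these two estimates is always rate optimal.

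**Theorem 2.** Assume A1)–A3), $S<\infty$ and $a>\max(1/2,1/S)$. Then, uniformly in $1\le\tau\le\infty$,
$$R\asymp\min\left\{N^{-2/(S+3)},\ \tau^{-2a/(3a+1)}+\left(\frac{\log N}{N}\right)^{2/3}\right\}.\tag{7}$$
In particular, $N^{-2/(S+3)}$ is the minimax rate if and only if $\tau=O(N^{(3a+1)/(a(S+3))})$.

(See Appendices C and D.)

For example, take $a=1$ and $S\ge2$. A drift of constant size over the whole record ($\tau=N$) already changes the error from $(\log N/N)^{2/3}$ to $N^{-1/2}$.

Formula (7) also describes what happens as more data are collected from one plant with large $\tau$. The error falls at the univariate rate until $N$ is about $\tau^{3/4}\log\tau$. It then stays at order $\tau^{-1/2}$ until $N$ is about $\tau^{(S+3)/4}$. After that it falls at the rate of the censored sample mean.

## V. GENERALIZATION FOR THE IIR LINEAR FILTER

Put $\Lambda_N=\sqrt{2\kappa\log N}$.

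**Theorem 3.** Assume A1)–A3) and $S=\infty$.

(i) If $a>1/2$ and $\tau\ge N^t$ for a fixed $t>0$, then, with constants also depending on $t$,
$$ch_*^2\le R\le Ch_*^2\log^5N.$$

(ii) For every $a>0$ and $\tau<\infty$,
$$c\,\tau^{-2a}\frac{e^{-2\Lambda_N}}{\log^2N}\le R\le Ce^{-2\Lambda_N}\log N.$$
Under any noise satisfying A4), the upper bound is attained by $\widehat\mu_N$ with $h$ a sufficiently large constant multiple of $\Lambda_Ne^{-\Lambda_N}$.

The proof of Theorem 2 uses small oscillating characteristics. For fixed $\tau$, the slow rates persist for invertible characteristics too.

**Theorem 4.** Assume A1)–A3), with $a>0$ and $\tau<\infty$. Let $R^\uparrow$ be the minimax error when $\mu$ is also known to satisfy $L/4\le\mu'\le3L/4$ everywhere. Put $r_N=N^{-2/(S+3)}$ for $S<\infty$ and $r_N=e^{-2\Lambda_N}$ for $S=\infty$. Then
$$R^\uparrow\ge c\,\tau^{-2a}\,r_N/\log^2N.$$

(See Appendix E for both theorems.)

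## VI. CONCLUSION

The slow convergence of the censored sample mean is unavoidable unless the dynamics stays nearly constant for long enough. For FIR filters with $a>\max(1/2,1/S)$, Theorem 2 says how long, and gives the optimal rate on both sides of the threshold.

The min–max estimate uses $a$ and $\tau$, and we do not claim that it is computationally efficient. We have not determined the full dependence on $\tau$ for rougher drift, for increasing characteristics, or for IIR filters with $\tau$ growing more slowly than every power of $N$.

## APPENDIX

### A. Upper Bounds for the Censored Sample Mean

Let $1/N\le h\le c$, let $p=P(\Delta_k\le h)$, and let $N_0$ count the selected instants. Each of them has $|x_k-x|\le Ch$. Given the input, the mean square error is therefore at most $Ch^2+C/(1+N_0)$.

Instants $J+1$ apart are selected independently, and $E(1+\mathrm{Bin}(n,p))^{-1}\le1/(np)$. Hence
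$$E[\widehat\mu_N-\mu(x)]^2\le Ch^2+CJ/(Np).\tag{8}$$
For finite $S$, A1) gives $p\ge ch^{S+1}$. This proves Theorem 1(i).

Let $S=\infty$. Comparing $\sum_{j\ge1}(\Lambda-j\kappa)_+$ with an integral gives
$$e^{-\Lambda^2/(2\kappa)}\le\prod_{j\ge1}\min(1,e^{-\Lambda}\eta^{-j})\le e^{\Lambda-\Lambda^2/(2\kappa)}.\tag{9}$$
For large $\Lambda$, consider the event that every term of $\Delta_k$ is at most $e^{-\Lambda}$. It restricts $O(\Lambda)$ inputs, so A1) and (9) show that its probability is at least $\exp(-\Lambda^2/(2\kappa)-C\Lambda)$. On this event,
$$\Delta_k\le e^{-\Lambda}+\sum_j\min(e^{-\Lambda},\eta^j)\le C\Lambda e^{-\Lambda}.$$
Take $\Lambda=\Lambda_N-C'$ with $C'$ large. For $h$ a sufficiently large multiple of $\Lambda_Ne^{-\Lambda_N}$ we obtain $Np\ge e^{3\Lambda_N}$. Now (8) gives the upper bound in Theorem 3(ii). ∎

### B. Proof of Theorem 1(ii)

Constants in this subsection do not depend on $J$.

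**Lemma 1.** With probability at least $1-1/N$, all programs in Step 3 are feasible and their solutions satisfy
$$\|w\|_1\le CJ,\qquad\|w\|_2^2\le CJ^4/(Th).\tag{10}$$

*Proof.* It suffices to exhibit feasible weights satisfying (10). Put $d=\theta'-\theta$, choose $j$ with $|d_j|=|d|_\infty=r$, and let $m=\lfloor\rho_0r/(4h)\rfloor$.

If $m=0$, only (3) is required. An instant is retained and has $i_k=0$ with probability at least $ch$. We call this event a cell and weight its instants equally.

Suppose $m\ge1$. Then $\rho_0r/8\le mh\le\rho_0r/4\le\rho/32$. Let $D=\sum_{l\ne j}d_lu_{k-l}$, so that $|D|\le Jr$. Let $\mathcal B$ be the event that $|u_{k-l}|\le\rho_0$ for all $l\le\min(j_0,J)$ other than $j$. Its probability is at least $c$, and on it $|D|\le\rho/8$. By the pigeonhole principle, some integer $s_0$ satisfies
$$P(\mathcal B,\ |D-s_0mh|\le mh)\ge c/J,\qquad|s_0|\le CJ,\qquad|s_0|mh\le\rho/8+mh.\tag{11}$$

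Write $B_s=\{sm,\dots,sm+m-1\}$. A cell is now the event that an instant is retained and $(i_k,i'_k)$ equals a given pair in $B_s\times B_{s'}$, where $|s|\le|s_0|$ and $|s'-s-s_0|\le1$.

Fix the inputs other than $u_k,u_{k-j}$ in the event of (11). The map $(u_k,u_{k-j})\mapsto(X_k,X'_k)$ has Jacobian of modulus $r$. On the preimage of the cell's $h\times h$ square,
$$|u_{k-j}|\le3mh/r\le\rho_0,\qquad|u_k-x|\le(|s_0|+1)mh+\rho/16\le\rho/2.$$
So (5) holds there, and the lower bound on the density applies. Every cell thus has probability at least $ch^2/(Jr)\ge ch/(Jm)$.

Put $\bar m=\max(m,1)\le C/h$. Apply the Chernoff bound to instants $J+1$ apart. Each cell contains at least $cTh/(J^2\bar m)$ instants of the block, except with probability $\exp(-c\log^3N)$. There are at most $\exp(C\log^2N)$ choices of block, pair and cell. Hence all these bounds hold together with probability at least $1-1/N$. This settles the case $m=0$.

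For $m\ge1$, let $e=\operatorname{sign}s_0$ and mark sets of right vertices by primes. Send a unit flow through the successive sets
$$\{0\},\ B'_{s_0},\ B_0,\ B'_{s_0-e},\ B_{-e},\ \dots,\ B'_0,\ B_{-s_0},\ \{0\}'.$$
At each stage, divide the unit equally among the cells joining the two sets, and then equally among the instants in each cell. Use positive weights from left to right and negative weights from right to left. Inflow and outflow are uniform on each intermediate set and cancel, so (3) and (4) hold.

There are at most $CJ$ stages, each using at least $m$ cells. Each stage has $\ell^1$ norm one and squared $\ell^2$ norm at most $CJ^2/(Th)$. The triangle inequality gives (10). ∎

We next bound $|\Theta|$. By (2), $\tau\ge h^{-3-1/a}$ and $Nh^3\ge\log N$. Within a block, each coefficient moves by at most $\zeta(T/\tau)^{\min(a,1)}$. This is at most $h$ if $C_0$ is large.

The Kolmogorov–Tikhomirov construction [14] gives an $h$-net of the Hölder ball on $[0,N/\tau]$ whose log-cardinality is at most $C(Nh^{-1/a}/\tau+\log(1/h))$. Indeed, one rounds the Taylor coefficients at knots $ch^{1/a}$ apart. There are $h^{-C}$ possibilities at the first knot and $C$ at each later one. Using this net in each coordinate, sampling once per block and rounding toward zero gives
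$$\log|\Theta|\le CJNh^3.$$

Let $\boldsymbol\theta_*\in\Theta$ approximate the true trajectory, and condition on an input satisfying Lemma 1. If the first argument of $M_b$ is $\theta_*^b$, then $|x_k-x-i_kh|\le CJh$. By (5), both $x_k$ and $x+i_kh$ lie in $[x-\rho,x+\rho]$. Hence (3) and (10) give
$$\Big|\sum w_k\mu(x_k)-\mu(x)\Big|\le CJ^2h.$$
The same bound holds if the second argument is $\theta_*^b$. In that case either (4) applies, or the two arguments differ by $O(h)$ and (3) applies.

Let $\mathcal E$ be the largest distance from $\mu(x)$ among the averages in (6) having $\boldsymbol\theta_*$ as one argument. There are at most $2|\Theta|$ of these. Their noise terms are sub-Gaussian with variance factor $CJ^4/(Nh)$. Therefore
$$E\mathcal E^2\le CJ^4h^2+CJ^4\log(2|\Theta|)/(Nh)\le CJ^5h^2.$$
Taking $\boldsymbol\theta=\boldsymbol\theta_*$ shows that (6) is at most $\mu(x)+\mathcal E$. Taking $\boldsymbol\theta'=\boldsymbol\theta_*$ shows that it is at least $\mu(x)-\mathcal E$. The exceptional inputs contribute at most $4L^2/N$. ∎

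### C. Technical Lemmas for the Lower Bounds

By rescaling the output, assume $\sigma=1$. Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use three standard facts [15].

- $H^2$ is subadditive over products.
- It cannot decrease when additional variables are revealed.
- Suppose that two priors give data laws with $H\le1/2$, and fix $\mu(x)$ at two values a distance $d$ apart. Then the minimax error is at least $cd^2$.

For an integer $K\ge1$ and a small constant $\varepsilon$, let
$$\psi(t)=\cos t\left(\frac{\sin(t/(4K))}{t/(4K)}\right)^2,\qquad f(s)=\varepsilon h\,\psi\Big(\frac{s-x}{h}\Big).$$
The function $\psi$ is the characteristic function of a random sign plus an independent variable bounded by $1/(2K)$. Consequently,
$$f(x)=\varepsilon h,\quad|f|\le\varepsilon h,\quad|f'|\le\tfrac32\varepsilon,\quad\int f^2\le CK\varepsilon^2h^3.\tag{12}$$
Summing $n$ independent copies also gives
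$$f(s)^n=(\varepsilon h)^nE_\omega e^{i\omega(s-x)/h},\tag{13}$$
where $|\omega|\le2n$, and $|\omega|\ge1/2$ if $n$ is odd and $n\le K$. In the estimates below, constants $C$ do not depend on $\varepsilon$.

**Lemma 2.** Let $F$ be a bounded random vector and $z$ an independent standard Gaussian vector. Let $P$ be the law of $F+z$. Let $P'$ be this law after the signs of $F$ are reversed on a set $\mathcal K$ of coordinates. For multi-indices $\alpha$, put
$$c_\alpha=3^{|\alpha|}(EF^\alpha)^2/\alpha!.$$
Let $\mathcal O$ consist of the $\alpha$ having an odd entry in $\mathcal K$. If $\sum_\alpha c_\alpha\le Z$, then
$$H^2(P,P')\le C(Z)\sum_{\alpha\in\mathcal O}c_\alpha,$$
where $C(Z)$ depends only on $Z$.

*Proof.* Relative to the Gaussian law, $P$ has density
$$D(y)=E_Fe^{\langle y,F\rangle-|F|^2/2}=\sum_\alpha(EF^\alpha)\,\mathrm{He}_\alpha(y)/\alpha!,$$
where $\mathrm{He}_\alpha$ are the Hermite polynomials. Define $D'$ similarly. Nelson's inequality [16] states that $\|\sum b_\alpha\mathrm{He}_\alpha\|_4^2\le\sum3^{|\alpha|}\alpha!\,b_\alpha^2$. Thus
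$$H^2\le E\frac{(D-D')^2}{D}\le\|D-D'\|_4^2\,\|D^{-1}\|_2\le4\|D^{-1}\|_2\sum_{\mathcal O}c_\alpha.$$

We bound $\|D^{-1}\|_2$ by an argument of Talagrand, as used in [17]. We have $ED=1$, $ED^2\le Z$ and $E|\nabla D|^2\le Z$. By the Paley–Zygmund and Markov inequalities, the set $A=\{D\ge1/2,\ |\nabla D|\le3Z\}$ has Gaussian measure at least $1/(8Z)$. Since $\log D$ is convex,
$$D(y)\ge\tfrac12\exp(-6Z\operatorname{dist}(y,A)).$$
The Gaussian mean of $\exp(\operatorname{dist}(y,A)^2/4)$ is at most the reciprocal of the measure of $A$ [18]. Hence $ED^{-2}\le32Ze^{144Z^2}$. ∎

From here through Appendix D, $S$ is finite and $K=S+1$. For $\theta\in\mathbb R^S$, write $f_k(\theta)=f(u_k+\langle\theta,v_k\rangle)$. Let $E_u$ denote expectation over the input.

Call a nonzero multi-index on time instants a *cluster* if successive points of its support are at most $S$ apart. Every multi-index splits into maximal clusters, and different clusters involve disjoint inputs.

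**Lemma 3.** Let $\beta$ be a cluster with an odd entry and $|\beta|\le K$. For any offsets $o_k\in\mathbb R^S$ and any $g\in L^1\cap L^2(\mathbb R^S)$,
$$E_u\Big(\int g(\theta)\prod_kf_k(\theta+o_k)^{\beta_k}\,d\theta\Big)^2\le C\varepsilon^2h^{S+3}\|g\|_2^2.$$

*Proof.* For $|\beta|=1$, this is the classical smoothing property of the Radon transform. Bound the density of $(u_k,v_k)$ by a constant and apply Plancherel's identity, first in $u_k$ and then in $v_k$. The left side is at most
$$C\iint|\widehat f(\omega)|^2|\widehat g(\omega v)|^2\,dv\,d\omega=C\|g\|_2^2\int|\widehat f(\omega)|^2|\omega|^{-S}d\omega.$$
Since $\widehat f$ vanishes for $|\omega|<1/(2h)$, (12) proves the claim.

For $|\beta|\ge2$, apply (13) to each factor. By Jensen's inequality, the left side is at most
$$(\varepsilon h)^4\sup_\omega E_u|\widehat g(Y_\omega/h)|^2,\qquad Y_\omega=\sum_k\omega_kv_k.$$
Here $\omega$ ranges over sequences of length at most $SK$ with $1/2\le|\omega|_\infty\le2K$.

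The matrix mapping the inputs to $Y_\omega$ has $S$ successive shifts of $\omega$ as its rows, so it has rank $S$. By compactness, one of its maximal minors has modulus at least $c$. Conditioning on the inputs outside that minor shows that $Y_\omega$ has density at most $C$. The last display is therefore at most $C\varepsilon^4h^{S+4}\|g\|_2^2$. ∎

We need a vector-valued consequence. Put $q(\theta,\theta')=E_uf_0(\theta)f_0(\theta')$. By (12), $|q|\le C\varepsilon^2h^3$. For $t>0$,
$$e^{tq(\theta,\theta')}-1=\langle\Phi_t(\theta),\Phi_t(\theta')\rangle,\qquad\Phi_t(\theta)=\bigoplus_{n\ge1}\sqrt{t^n/n!}\ f_0(\theta)^{\otimes n},$$
where $f_0(\theta)$ is viewed as a square-integrable function of the input. For bounded, compactly supported $G$ with values in a separable Hilbert space,
$$\Big\|\int\Phi_t(\theta)\otimes G(\theta)\,d\theta\Big\|^2\le Ct\varepsilon^2h^{S+3}e^{Ct\varepsilon^2h^3}\int\|G\|^2.\tag{14}$$
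To see this, apply Lemma 3 with $|\beta|=1$ to each coordinate of $f_0^{\otimes(n-1)}\otimes G$, and sum over coordinates and over $n$.

Finally, if $Y_k$ is a function of $(u_k,v_k)$ with $|Y_k|\le1/(S+1)$, then
$$E_u\exp\sum Y_k\le\exp\sum\big(E_uY_k+(S+1)E_uY_k^2\big).\tag{15}$$
This follows from Hölder's inequality over residue classes modulo $S+1$, independence within each class, and $e^y\le1+y+y^2$ for $|y|\le1$.

### D. Proof of Theorem 2

The upper bound follows from Theorem 1, because $h_*\le N^{-1/(S+3)}$ forces $\tau$ to be at least a power of $N$. For the lower bound it suffices to show
$$R\ge c(\log N/N)^{2/3}\quad\text{and}\quad R\ge c\min\{N^{-2/(S+3)},\tau^{-2a/(3a+1)}\}.\tag{16}$$

*1) Constant filters.* Let $Nh^3=\log N$, and draw a constant filter uniformly from a small fixed cube. Compare $\mu=f$ with $\mu=0$. With $\theta,\theta'$ independent draws, (15) and (14) bound the second moment of the likelihood ratio by
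$$E_{\theta,\theta'}E_u\exp\sum_kf_k(\theta)f_k(\theta')\le e^{CNh^5}\big(1+CNh^{S+3}N^{C\varepsilon^2}\big).$$
For small $\varepsilon$ this tends to one, so $H\to0$. This proves the first bound in (16).

*2) A prior on smooth trajectories.* Let $\tau<\infty$. Take the largest $h=2^{-M}$ such that $Nh^{S+3}\le1$ and $\tau\le h^{-3-1/a}$. Fix
$$1/a<\nu<\min(S,2),$$
and put $T_s=h^{-3}2^{\nu s}$ for $0\le s\le M$. Let $\ell=T_M=h^{-3-\nu}$.

For $e=0,\dots,\lceil N/\ell\rceil$, define the *window* $((e-1)\ell,(e+1)\ell)$ and its *core* $[(e-\frac12)\ell,(e+\frac12)\ell)$. The cores are disjoint and cover the record. Windows of equal parity are disjoint.

Fix a smooth $\phi$, supported in $(-1,1)$ and equal to one on $[-\frac34,\frac34]$. The *pulses* of a window are the functions $\phi(k/T_s-i)$, with $0\le s\le M$ and $i$ an integer, for which $((i-1)T_s,(i+1)T_s)$ lies in that window. Set
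$$\lambda(k)=\sum_e\ \sum_{\text{pulses }(s,i)\text{ of }e}2^sh\,\xi_{e,s,i}\,\phi(k/T_s-i),$$
where the coefficients $\xi_{e,s,i}$ are independent and uniform on $[-c_0,c_0]^S$.

At most four pulses of each level overlap. As a function of $k/\tau$, level $s$ therefore has Hölder norm at most
$$Cc_02^sh\max\{1,(\tau/T_s)^a\}\le Cc_0\big(2^{s-M}+2^{-s(a\nu-1)}\big).$$
These bounds are summable. For a small fixed $c_0$, every trajectory satisfies A2).

Let $P_\pm$ be the data laws for $\mu=\pm f$ under this prior. Let $P_\circ$ be the auxiliary law using $-f$ on odd cores and $+f$ on even cores. We bound $H(P_+,P_\circ)$. The same argument with the parities exchanged bounds $H(P_\circ,P_-)$.

Reveal the input and all coefficients of the even windows. The outputs in different odd windows are then independent. In each odd window, the two laws differ by a sign reversal on the core, as in Lemma 2. Any remaining outputs are independent of these and have the same law under both hypotheses.

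Fix one odd window and the revealed coefficients. Sums over $k$ now run over the observed instants in this window.

*3) Overlap of two trajectories.* Let $I$ be a possibly empty interval containing $|I|$ instants. Let $\mathcal G_I$ be generated by the coefficients of the window's pulses whose supports meet $I$. Let $\lambda,\lambda'$ be conditionally independent copies given $\mathcal G_I$, and put
$$Z_I=E_{\lambda,\lambda'}\exp\Big(3\sum_kf_k(\lambda(k))f_k(\lambda'(k))\Big).$$
We claim that, for small $\varepsilon$ and every integer $1\le r\le h^{\nu/2-1}$,
$$(E_uZ_I^r)^{1/r}\le Ce^{|I|}.\tag{17}$$

Write $Z_I^r$ using $r$ independent pairs of trajectories and apply (15). The summands satisfy $|Y_k|\le3rh^2$ and $E_uY_k^2\le Cr^2h^5$. Since $\ell r^2h^5\le1$,
$$(E_uZ_I^r)^{1/r}\le C\,E\exp\Big(3\sum_kq(\lambda(k),\lambda'(k))\Big).$$
The instants in $I$ contribute a factor of at most $e^{|I|}$. For the others, write $e^{3q}=1+\langle\Phi_3,\Phi_3\rangle$ and expand the product. Its expectation is
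$$1+\sum_{n\ge1}\ \sum_{k_1<\dots<k_n}E\Big\|E\Big[\bigotimes_{i=1}^n\Phi_3(\lambda(k_i))\,\Big|\,\mathcal G_I\Big]\Big\|^2,\tag{18}$$
with all $k_i\notin I$.

Let $d_i$ be the least of the distances from $k_i$ to $I$, to the ends of the window, and to $k_{i-1}$ if $i>1$. When $d_i\ge2T_0$, let $s_i$ be the largest level with $2T_{s_i}\le d_i$. Since $d_i\le\ell$, we have $s_i<M$, and hence $T_{s_i}\asymp d_i$.

Select the level-$s_i$ pulse centered nearest to $k_i$. It equals one at $k_i$, and its support lies within $\frac32T_{s_i}$ of $k_i$. It therefore belongs to the window, avoids $I$, and vanishes at $k_1,\dots,k_{i-1}$. In particular, the selected pulses are distinct.

Freeze all unselected coefficients. These include the generators of $\mathcal G_I$, so by Jensen's inequality a uniform bound after freezing suffices. Integrate the selected coefficients from last to first. Given the earlier ones, $\lambda(k_i)$ is uniform on a cube of side $2c_02^{s_i}h$. Apply (14), taking $G$ to be its density times the already integrated later factors. This step multiplies the uniform bound on the squared norm by at most
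$$C\varepsilon^2h^32^{-Ss_i}\le C\varepsilon^2h^3(1+h^3d_i)^{-S/\nu}.\tag{19}$$
When $d_i<2T_0$, no pulse is selected, and the right side of (19) still applies because $\|\Phi_3\|^2\le C\varepsilon^2h^3$.

For fixed $k_{i-1}$, the number $d_i$ is the distance from $k_i$ to one of at most five points. Since $S/\nu>1$, the sum of the right side of (19) over $k_i$ is at most $C\varepsilon^2$. Thus (18) is at most $\sum_{n\ge0}(C\varepsilon^2)^n\le2$. This proves (17).

*4) Information about the sign.* Take $F_k=f_k(\lambda(k))$ and let $\mathcal K$ be the core. Fixed signs of the coordinates do not affect the numbers $c_\alpha$ of Lemma 2.

For $\alpha\in\mathcal O$, write $\alpha=\beta+\alpha'$, where $\beta$ is the maximal cluster containing the first odd entry in the core. Put $p=|\beta|$, and let $I$ be the interval spanned by its support, so that $|I|\le Sp$. With $g=E[F^{\alpha'}\mid\mathcal G_I]$, we have $E_\lambda F^\alpha=E_\lambda(F^\beta g)$. The inputs entering $g$ are independent of those entering $F^\beta$.

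If $p\le K$, the window's level-$M$ pulse equals one throughout $I$. Its coefficient is uniform on a fixed cube and shifts all $\lambda(k)$, $k\in I$, by the same vector. Apply Lemma 3 to this coefficient and Jensen's inequality to the others. If $p>K$, use $|F^\beta|\le(\varepsilon h)^p$. In both cases,
$$E_u(E_\lambda F^\alpha)^2\le A_p\,E_uE_\lambda g^2,\qquad A_p=\begin{cases}C\varepsilon^2h^{S+3},&p\le K,\\(\varepsilon h)^{2p},&p>K.\end{cases}$$

Now $\alpha!=\beta!\,\alpha'!$. The sum of the nonnegative terms $3^{|\alpha'|}E_\lambda g^2/\alpha'!$ over all $\alpha'$ equals $Z_I$. There are at most $3\ell(S+1)^{p-1}$ clusters of size $p$ in the window. Using (17) with $r=1$, we get
$$E_u\sum_{\alpha\in\mathcal O}c_\alpha\le C\ell\sum_{p\ge1}\big(3(S+1)e^S\big)^pA_p\le C\varepsilon^2\ell h^{S+3}.\tag{20}$$

*5) Conclusion.* We have $\sum_\alpha c_\alpha=Z_\varnothing$. Take $r=\lfloor h^{\nu/2-1}\rfloor$. By (17) and Markov's inequality, $Z_\varnothing$ exceeds a fixed constant with probability at most $2^{-r}$. Apply Lemma 2 and (20) outside this event, and $H^2\le2$ on it. Summing over windows gives
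$$H^2(P_+,P_\circ)\le(N/\ell+2)\big(C\varepsilon^2\ell h^{S+3}+2^{1-r}\big)\le C\varepsilon^2+o(1),$$
because both $N$ and $\ell$ are at most $h^{-S-3}$. The $o(1)$ term is uniform in $\tau$, since $h\le N^{-1/(S+3)}$.

For small $\varepsilon$, the triangle inequality gives $H(P_+,P_-)\le1/2$. Hence $R\ge ch^2$, which is the second bound in (16). ∎

### E. Proofs of Theorems 4 and 3

*Proof of Theorem 4.* Use $f$ from Appendix C with $K=\lceil2\log N\rceil$. Compare
$$\mu_\pm(s)=L(s-x)/2\pm f(s).$$
These have the required slopes when $\varepsilon$ is small.

Let $\xi_{jk}$ be independent, each the average of $K$ independent uniform variables on $[-1,1]$. Put
$$g_j(t)=c_0\tau^{-a}\sum_k\xi_{jk}\,\phi(\tau t-k).$$
For small $c_0$ this satisfies A2), and $\lambda_j(k)=c_0\tau^{-a}\eta^j\xi_{jk}$. Given the input, the outputs are independent.

Call $k$ *quiet* if $c_0\tau^{-a}\eta^j|u_{k-j}|\le4eKh$ for all $1\le j\le S$. Choose $h$ by
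$$(8e\overline\vartheta/c_0)\,\tau^aKh=\sqrt{r_N}.$$
The probability of a quiet instant is then at most $\prod_{j\le S}\min(1,\sqrt{r_N}\,\eta^{-j})$. This is at most $Cr_N^{-3/2}/N$, directly for finite $S$ and by (9) for $S=\infty$.

At a quiet instant, revealing the filter bounds the squared Hellinger distance by $Ef(x_k)^2$. Quietness does not depend on $u_k$. Averaging over $u_k$ and using (12) gives the bound $CKh^3$. All quiet instants together thus contribute at most
$$CKh^3r_N^{-3/2}\le C/K^2.$$

At any other instant, the product formula for the characteristic function of $\xi_{jk}$ gives, conditionally on the input,
$$|Ee^{i\omega x_k}|\le e^{-K}\qquad\text{for }|\omega|\ge1/(4h).\tag{21}$$
The two characteristic functions of $y_k$ differ by
$$2ie^{-t^2/2}\,E\big[e^{itL(x_k-x)/2}\sin(tf(x_k))\big].$$
For $|t|\le K$, we have $|tf|\le1$ and $|t|L/2\le1/(4h)$, since $Kh\to0$. Expand the sine. By (13) and (21), the term of odd degree $n\le K$ has expectation of modulus at most $e^{-K}/n!$. The remaining terms sum to at most $Ce^{-K}$. For $|t|>K$, the Gaussian factor has integral at most $Ce^{-K}$.

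By Fourier inversion, the two output densities differ uniformly by at most $Ce^{-K}$. Since $\mu_\pm(x_k)$ is bounded, both have mass at most $Ce^{-K}$ outside $[-K,K]$. Their $L^1$ distance, and hence their $H^2$, is at most $CKe^{-K}=o(1/N)$.

Summing over $k$ shows that $H\to0$ for the full record. Therefore $R^\uparrow\ge ch^2$, as claimed. ∎

*Proof of Theorem 3.* In (i), the upper bound is Theorem 1(ii). For the lower bound, choose a fixed $S'\ge2$ with $1/(S'+3)<ta/(3a+1)$. Then $h_*\le N^{-1/(S'+3)}$ for large $N$. Apply Theorem 2 to the systems with $g_j=0$ for $j>S'$.

In (ii), the upper bound was proved in Appendix A. The lower bound follows from Theorem 4, since $R\ge R^\uparrow$. ∎
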